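# A Minimax-Optimal Estimator for Off-Policy Evaluation in Tabular Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a new treatment policy is deployed, its value usually has to be estimated from logged data. In finite-horizon tabular Markov decision processes (MDPs), the large-sample theory of this task is well understood. However, the best achievable error has remained unknown when some state–action pairs are never observed. In this paper, we determine it. Consider horizon $H$, at most $S$ relevant state–action pairs per stage, concentrability $C$, $n$ independent transitions per stage from an unknown distribution, and a pilot $Q$-function with error at most $\delta$. Up to universal constants, the minimax root mean squared error is
$$
\min\Big\{\delta,\ H\sqrt{\frac Cn}+\delta\,\frac{CHS}{n\log(2+\delta^2S/H)}\Big\}.
$$
The choice $\delta=H$ corresponds to having no pilot. We attain this rate with a new *budgeted doubly robust* (BDR) estimator and show that it (1) has a bias of product form, (2) corrects for unobserved pairs without compounding its variance over the horizon, and (3) runs in nearly linear time without knowing $C$. When the data are whole episodes, the same expression is the minimax rate up to at most one logarithmic factor.

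## 1 Introduction

Sequential treatment policies are often assessed from medical records collected under a different policy. Such records distinguish many patient states, and a large share of them occur only a few times. For some states, the treatment of interest is never recorded.

Here, we consider the basic form of this task, *off-policy evaluation (OPE) in a finite-horizon tabular MDP with an unknown data distribution*. The plug-in estimator attains the Cramér–Rao bound as $n\to\infty$ (Yin & Wang, 2020), and that bound need not grow with the number of states. This does not tell us how many samples are needed for a given accuracy, because unobserved pairs play no role in the limit.

In this paper, we determine the minimax error at every sample size. Without a pilot, the number of transitions per stage that is necessary and sufficient for accuracy $\varepsilon$ is
$$
\Theta\Big(\frac{CH^2}{\varepsilon^2}+\frac{CH^2S}{\varepsilon\log(HS)}\Big),
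$$
with no hidden logarithms. The main difficulty is that one trajectory can meet many unobserved pairs. Corrections for different pairs multiply along the trajectory, and so do their variances.

Our **contributions** are as follows:

- ***Sharp rate.*** We prove matching upper and lower bounds jointly in sample size, horizon, number of states, coverage and pilot accuracy.
- ***New estimator.*** The BDR estimator lets all pairs on a trajectory share one correction budget. This gives weights whose size does not depend on the horizon.
- ***Whole episodes.*** Our lower bound also holds for complete episodes of a Markov behavior policy. In that model we match it up to one logarithmic factor, and up to constants for every fixed horizon.

## 2 Related work

Two lines of work are relevant: (1) OPE in tabular MDPs and (2) functional estimation on large alphabets.

**Tabular OPE:** Jiang & Li (2016) derived the Cramér–Rao bound. Xie et al. (2019) came within a factor $H$ of it with marginalized importance sampling, and Yin & Wang (2020) attained it asymptotically. The finite-sample bounds of Yin & Wang (2020), Yin et al. (2021) and, for time-homogeneous MDPs, Ren et al. (2021) involve the inverse of the smallest behavior visitation probability. They are therefore informative only once essentially every pair is observed. Correcting a pilot by weighted temporal-difference residuals is due to Jiang & Li (2016) and Thomas & Brunskill (2016), and, with marginal weights, Kallus & Uehara (2020). We keep this form and construct new weights. For whole episodes, we analyze the trajectory stitching of Fonteneau et al. (2013) and Mandel et al. (2016).

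**Large alphabets:** Extrapolation to unseen symbols goes back to Good & Toulmin (1956). Logarithmic gains over plug-in estimators were established by Valiant & Valiant (2011), Jiao et al. (2015), Orlitsky et al. (2016) and Wu & Yang (2019). Our lower bound uses the moment-matching prior of the last paper.

The closest results concern a single decision. Ma et al. (2022) use Chebyshev polynomials for OPE in multi-armed bandits. For average treatment effects with $S$ covariate values, Zeng et al. (2024) prove a mean squared error of order $1/n+S^2/n^2$ for the standard estimators and a lower bound of order $1/n+S^2/(n\log n)^2$. The logarithmic gain for one decision is thus not our idea.

**Research gap:** We know of no matching upper and lower bounds for multi-stage OPE that cover unobserved pairs. It was unclear how their cost scales with the horizon, whether a logarithmic gain survives long horizons, and how much a pilot helps. We answer all three questions.

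## 3 Problem formulation

**Notation:** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. Logarithms are natural, and $\operatorname{sinc}t=\sin(t)/t$ with $\operatorname{sinc}0=1$.

**Data-generating process:** The MDP has stages $h=1,\dots,H$, finite state and action sets, and a fixed initial state. An unknown initial distribution is covered by adding one stage. Action $a$ in state $s$ at stage $h$ yields $(r,s')\sim P_h(\cdot\mid s,a)$ with $r\in[0,1]$. We consider two data models.

- **Transitions (T).** For each stage $h$, we observe $n$ tuples $(s,a,r,s')$ with $(s,a)\sim\mu_h$. All tuples are independent.
- **Episodes (E).** We observe $n$ independent episodes of a possibly history-dependent behavior policy, whose stage-$h$ marginal is $\mu_h$.

The kernels $P_h$, the distributions $\mu_h$ and the behavior policy are unknown.

**Key quantities:** The target policy $\pi$ is Markov and known. A *node* is a triple $x=(h,s,a)$ with $\pi_h(a\mid s)>0$. Each stage has at most $S$ nodes, so for deterministic $\pi$ we can take $S$ to be the number of states. We write $D=HS$ and $\mu(x)=\mu_h(s,a)$.

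A trajectory of $\pi$ is $(x_1,r_1,\dots,x_H,r_H)$, followed by a terminal symbol $x_{H+1}$. Let $d(x)$ be the probability that it visits $x$, and let $Q(x)$ be the expected return from $x$. The **target estimand** is $J=\mathbb E\,Q(x_1)$.

We are also given a fixed **pilot** $\widehat Q$ with values in $[0,H]$, for example one fitted on other data. Both $Q$ and $\widehat Q$ vanish at the terminal symbol. For all nodes we assume
$$
d(x)\le C\mu(x),\qquad |\widehat Q(x)-Q(x)|\le\delta. \tag{1}
$$
The second condition always holds for $\widehat Q=0$ and $\delta=H$. The pilot value $J_0=\mathbb E\,\widehat Q(x_1)$ is known, and $|J_0-J|\le\delta$.

### 3.1 Minimax objective

**Objective:** Let $\mathfrak R_{\rm T}(n)$ and $\mathfrak R_{\rm E}(n)$ be the smallest worst-case root mean squared errors for $J$ over all instances satisfying (1). Estimators may be randomized and may use $\pi,\widehat Q,H,S,C,\delta$. Throughout, $H\ge3$, $S\ge4$, $C\ge2$, $n\ge1$ and $0<\delta\le H$. We define
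$$
\Delta=\frac{\delta^2D}{H^2},\qquad L=\log(2+\Delta),\qquad
\rho(n)=\min\Big\{\delta,\ H\sqrt{\frac Cn}+\frac{\delta\,CD}{nL}\Big\}.
$$

The following standard identity describes what happens when a trajectory is abandoned and the pilot is used for the remainder. Write $e_h=r_h+\widehat Q(x_{h+1})-\widehat Q(x_h)$.

**Lemma 1 (Stopped trajectories).** *Let $T\in\{1,\dots,H+1\}$ be such that $\{T=h\}$ is determined by $x_1,\dots,x_h$ and by random variables independent of the trajectory. Then*
$$
\Big|\,\mathbb E\Big[\widehat Q(x_1)+\sum_{h<T}e_h\Big]-J\,\Big|\le\delta\,\mathbb P(T\le H).
$$

*Proof.* The expression in brackets telescopes to $\sum_{h<T}r_h+\widehat Q(x_T)$. By the Markov property, $J=\mathbb E[\sum_{h<T}r_h+Q(x_T)]$. ∎

## 4 A roadmap to optimal evaluation

We first explain informally why the direct approaches fall short (Section 4.1). We then give the one-node construction on which our estimator rests (Section 4.2).

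### 4.1 Why plug-in estimators fall short

**Plug-in estimator:** The plug-in estimator follows the empirical transitions and falls back on $\widehat Q$ at the first node without data. Suppose that about $D$ nodes have $\mu(x)=1/n$ and $d(x)=C/n$. Each is unobserved with constant probability, so the bias can be of order $\delta CD/n$.

**Node-wise correction:** Large-alphabet methods compensate for unobserved nodes by giving signed weights to rarely observed ones. Reducing the bias by a factor $\tau$ takes weights of size $e^{O(\tau)}$. For a single decision, this permits $\tau\asymp\log D$. On a trajectory with $k$ rare nodes, however, the weights multiply to $e^{O(k\tau)}$, and $k$ can be as large as $H$.

### 4.2 Intuition behind a shared budget

A node whose expected sample count is $\lambda$ should need weights of size only $e^{O(1/\lambda)}$. By (1), the sum of $1/\lambda$ along a target trajectory has mean $O(CD/n)$, however many rare nodes it contains. We would therefore like to divide one budget $\tau$ among the nodes according to need.

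The obstacle is that a small $\lambda$ cannot be estimated. The next lemma removes the need to estimate it. It provides signed weights whose *expectations* form a probability distribution over costs $4^j$, with the desired mean.

**Lemma 2 (Random cost of a missing sample).** *There are functions $g_j:\{0,1,2,\dots\}\to\mathbb R$, $j\ge0$, with $g_j(0)=0$ and $|g_j|\le2\exp(4^j)$, such that the following holds. For every $\lambda>0$ and $B\sim\mathrm{Poi}(\lambda)$, the numbers $q_j(\lambda)=\mathbb E\,g_j(B)$ satisfy*
$$
q_j(\lambda)\ge0,\qquad \sum_{j\ge0}q_j(\lambda)=1,\qquad \sum_{j\ge0}4^jq_j(\lambda)\le1+\frac{32}{\lambda}.
$$

*Proof.* See Appendix A.1. ∎

The geometric schedule resembles the one used for quantum search with an unknown number of solutions (Boyer et al., 1998). Nonnegativity of the $q_j$ is what matters here. In expectation, running out of budget becomes a stopping time, so Lemma 1 applies.

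## 5 Our BDR estimator

We work in model (T). At each stage, we take two disjoint subsamples with independent $\mathrm{Poi}(n/4)$ sizes, called *main* and *reserve*. If their sizes sum to more than $n$ at some stage, we return $J_0$.

We complete each tuple by drawing the next action from $\pi$. A tuple at node $x$ then carries a *mark* $y=(r,x')$, whose law we denote by $P_x$. Let $A_x$ and $B_x$ be the main and reserve counts at $x$. Let $\widehat P_x$ be the empirical law of the main marks if $A_x>0$, and of the reserve marks otherwise.

For costs $c\in\{0,1,4,16,\dots\}$, define
$$
\omega_x(0)=\mathbb 1\{A_x>0\},\qquad \omega_x(4^j)=\mathbb 1\{A_x=0\}\,g_j(B_x).
$$
Consider a walk that starts from the known law of $x_1$ and moves according to $\widehat P$. For a budget $\tau>0$, set $W_0=1$ and
$$
W_h=\sum_{c_1+\dots+c_h\le\tau}\ \prod_{i=1}^h\omega_{x_i}(c_i),\qquad
F=\widehat Q(x_1)+\sum_{h=1}^HW_he_h. \tag{2}
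$$
Let $\widetilde J_\tau$ be the average of $F$ over this walk. If $A_x=B_x=0$, then $\omega_x\equiv0$, so the choice of $\widehat P_x$ is irrelevant.

The **BDR estimator** is $\widetilde J_{L/8}$ clipped to $[J_0-\delta,J_0+\delta]$.

### 5.1 Theoretical results

Our first result treats the Poisson subsamples as always available. The event that they are not is handled in the proof of Theorem 2.

**Theorem 1 (Product bias and bounded variance).** *Let $N=n/(4C)$. For every $\tau>0$,*
$$
|\mathbb E\widetilde J_\tau-J|\le\delta\cdot\frac{32D}{N\tau},\qquad
\operatorname{Var}\widetilde J_\tau\lesssim\frac{H^2}{N}+\frac{H^2De^{4\tau}}{N^2}.
$$

*Proof.* See Appendix A.2. ∎

The bias is the product of the pilot error and the occupancy mass lost by the weights. The factor $e^{4\tau}$ affects only the second-order variance term, and its exponent does not involve $H$.

**Theorem 2 (Minimax rate).** *We have $\mathfrak R_{\rm T}(n)\asymp\rho(n)$, and the BDR estimator attains this rate. The lower bound already holds with two actions and a deterministic target policy.*

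*Proof.* See Appendix A.3 for the upper bound and Appendix A.4 for the lower bound. ∎

**Corollary 1 (Sample complexity).** *There is a universal $c>0$ such that, without a pilot and for $\varepsilon\le cH$, the smallest $n$ that permits root mean squared error $\varepsilon$ in model (T) is of order*
$$
\frac{CH^2}{\varepsilon^2}+\frac{CH^2S}{\varepsilon\log(HS)}.
$$

*Proof.* Apply Theorem 2 with $\delta=H$, using $\widehat Q=0$ for the upper bound, and solve for $n$. ∎

In particular, error $o(H)$ is achievable exactly when $n\gg CHS/\log(HS)$.

**Theorem 3 (Whole episodes).** *We have $\rho(n)\lesssim\mathfrak R_{\rm E}(n)\lesssim\min\{H,L\}\,\rho(n)$. The lower bound holds for Markov behavior policies.*

*Proof.* See Appendices A.4 and A.5. ∎

*Remark:* The logarithmic gain shrinks as the pilot improves, and it disappears once $\delta\lesssim\sqrt{H/S}$. In that regime, Theorem 3 is also sharp for every horizon.

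### 5.2 Implementation

**Pseudocode:** The average over walks is computed by a forward recursion over nodes and the budget spent so far, $k\in\{0,\dots,\lfloor\tau\rfloor\}$.

1. At stage 1, set $\alpha(x,k)=\mathbb P(x_1=x)\,\mathbb 1\{k=0\}$.
2. For $h=1,\dots,H$, with $x$ ranging over the nodes of stage $h$, compute
$$
\beta(x,k)=\sum_{c\le k}\alpha(x,k-c)\,\omega_x(c),\qquad \alpha(x',k)=\sum_x\beta(x,k)\,\widehat P_x(x').
$$
3. Set $\widehat d(x)=\sum_k\beta(x,k)$, and return the clipped value of
$$
\widetilde J_\tau=J_0+\sum_x\widehat d(x)\ \mathbb E_{(r,x')\sim\widehat P_x}\big[r+\widehat Q(x')-\widehat Q(x)\big].
$$

Given a table of the $g_j$, this takes $O(H(n+S)\log^2D)$ arithmetic operations.

**Conclusion:** We have determined the minimax rate of finite-horizon tabular OPE from independent transitions, up to universal constants in all parameters. For whole episodes, a factor of at most $\min\{H,L\}$ remains open. Our proof uses that no node is visited twice, so it does not give the sharp logarithm for time-homogeneous or discounted MDPs.

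## References

- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Boyer, Brassard, Høyer, Tapp (1998). Tight bounds on quantum searching. *Fortschritte der Physik*.
- Fonteneau, Murphy, Wehenkel, Ernst (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*.
- Good, Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*.
- Jiang, Li (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Jiao, Venkat, Han, Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*.
- Kallus, Uehara (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*.
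- Ma, Zhu, Jiao, Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*.
- Mandel, Liu, Brunskill, Popović (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
- Orlitsky, Suresh, Wu (2016). Optimal prediction of the number of unseen species. *PNAS*.
- Ren, Li, Dai, Du, Sanghavi (2021). Nearly horizon-free offline reinforcement learning. *NeurIPS*.
- Thomas, Brunskill (2016). Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.
- Valiant, Valiant (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.
- Wu, Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Xie, Ma, Wang (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*.
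- Yin, Bai, Wang (2021). Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. *AISTATS*.
- Yin, Wang (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.
- Zeng, Balakrishnan, Han, Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv preprint.

## A Proofs

### A.1 Construction of the weights (Lemma 2)

Let $\Gamma_k$ be a Gamma variable with shape $k+\frac12$ and rate 1. A noncentral chi-square variable is a Poisson mixture of central ones. Thus, for $B\sim\mathrm{Poi}(\lambda)$, the variable $\Gamma_B$ has the law of $(\sqrt\lambda+Z/\sqrt2)^2$ with $Z$ standard normal. Since the cosine is even,
$$
e^{t^2/4}\,\mathbb E\cos\big(t\sqrt{\Gamma_B}\big)=\cos\big(t\sqrt\lambda\big)\qquad(t\in\mathbb R,\ \lambda\ge0). \tag{3}
$$

Let $U$ be an independent sum of four independent uniform variables on $[-\frac12,\frac12]$. Set $\psi_{-1}=1$ and, for $j\ge0$,
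$$
\psi_j(k)=\mathbb E\Big[\exp\big(4^jU^2/4\big)\cos\big(2^jU\sqrt{\Gamma_k}\big)\Big],\qquad g_j=\psi_{j-1}-\psi_j.
$$
As $|U|\le2$, we have $|\psi_j|\le\exp(4^j)$ and hence $|g_j|\le2\exp(4^j)$. By (3),
$$
s_j:=\mathbb E\,\psi_j(B)=\mathbb E\cos\big(2^jU\sqrt\lambda\big)=\operatorname{sinc}^4\big(2^{j-1}\sqrt\lambda\big)\qquad(j\ge0).
$$
Taking $\lambda=0$ gives $\psi_j(0)=1$, so $g_j(0)=0$.

Now let $\lambda>0$ and $s_{-1}=1$. The identity $\operatorname{sinc}(2t)=\operatorname{sinc}(t)\cos t$ shows that $s_j$ is nonincreasing, and $s_j\to0$. Hence the $q_j=s_{j-1}-s_j$ are nonnegative and sum to one.

With $y=4/\lambda$, we have $4^js_j\le\min\{4^j,y^24^{-j}\}$. The terms with $4^j\le y$ sum to at most $4y/3$, and so do the others. Therefore
$$
\sum_{j\ge0}4^jq_j=1+3\sum_{j\ge0}4^js_j\le1+8y=1+\frac{32}\lambda.\qquad∎
$$

### A.2 Bias and variance (Theorem 1)

Put $\lambda_x=n\mu(x)/4$, so that $d(x)\le\lambda_x/N$. The counts $A_x,B_x$ are independent $\mathrm{Poi}(\lambda_x)$ variables. Given the counts, the marks are i.i.d. from $P_x$.

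For the analysis, when $A_x=B_x=0$ we let $\widehat P_x$ be the point mass at an extra, unobserved draw from $P_x$. This does not change $\widetilde J_\tau$. Let $\xi_x$ collect the counts and marks at $x$. The $\xi_x$ are independent, and $\mathbb E[\widehat P_x\mid A_x,B_x]=P_x$.

Averaged over $\xi=(\xi_x)$, the walk is therefore a trajectory of $\pi$. It visits $x$ with probability $d(x)$, independently of $\xi_x$. Nodes with $d(x)=0$ can be omitted from all sums.

**Bias.** We have $\mathbb E[\omega_x(c)\widehat P_x]=\kappa_x(c)P_x$, where
$$
\kappa_x(0)=1-e^{-\lambda_x},\qquad\kappa_x(4^j)=e^{-\lambda_x}q_j(\lambda_x).
$$
By Lemma 2, $\kappa_x$ is a probability distribution with mean at most $e^{-\lambda_x}(1+32/\lambda_x)\le32/\lambda_x$.

Every term of $\widetilde J_\tau$ contains at most one factor $\omega_x(c)\widehat P_x$ per stage. By independence,
$$
\mathbb E\widetilde J_\tau=\mathbb E\Big[\widehat Q(x_1)+\sum_h\mathbb 1\{c_1+\dots+c_h\le\tau\}\,e_h\Big].
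$$
On the right, the trajectory follows $\pi$ and, given the trajectory, the costs $c_h\sim\kappa_{x_h}$ are independent. Let $T$ be the first stage at which their sum exceeds $\tau$, or $H+1$ if there is none. Markov's inequality gives
$$
\mathbb P(T\le H)\le\frac1\tau\sum_xd(x)\frac{32}{\lambda_x}\le\frac{32D}{N\tau}.
$$
Lemma 1 yields the bias bound.

**A variance inequality.** A *move* at $x$ consists of a label and a mark drawn from $\widehat P_x$. The label is $*$ if $A_x>0$, and it is $B_x$ otherwise. Let $K_x$ be the law of the move given $\xi_x$, and let $\bar K_x=\mathbb EK_x$. The label determines $\omega_x$, so $F$ in (2) is a function of $x_1$ and the moves $z_1,\dots,z_H$.

The next lemma extends the total-variance argument of Azar et al. (2013) to arbitrary functions of the walk.

**Lemma 3.** *If $F$ is any function of $(x_1,z_1,\dots,z_H)$ with $|F|\le F_{\max}$, then*
$$
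\operatorname{Var}\mathbb E[F\mid\xi]\le\frac{9}{4N}\,\mathbb EF^2+\frac{8DF_{\max}^2}{N^2}.
$$

*Proof.* **Step 1: one node.** Fix a function $f$ of the move with $|f|\le F_{\max}$. Let $m$ and $v$ be the mean and variance of $f(*,y)$ under $y\sim P_x$, and let $p_k=\mathbb P(A_x=k)$. Then
$$
\operatorname{Var}(K_xf)\le\mathbb E(K_xf-m)^2\le v\sum_{k\ge2}\frac{p_k}k+4F_{\max}^2(p_0+p_1),
$$
$$
\mathbb E\operatorname{Var}_{K_x}(f)\ge v\sum_{k\ge2}p_k\Big(1-\frac1k\Big).
$$
For $k\ge2$,
$$
\frac{p_k}{k}=\frac{(k+1)^2}{k^2\lambda_x}\,p_{k+1}\Big(1-\frac1{k+1}\Big)\le\frac9{4\lambda_x}\,p_{k+1}\Big(1-\frac1{k+1}\Big).
$$
Using $d(x)\le\lambda_x/N$ and $\lambda^2(1+\lambda)e^{-\lambda}\le2$, we obtain
$$
d(x)^2\operatorname{Var}(K_xf)\le\frac{9\,d(x)}{4N}\,\mathbb E\operatorname{Var}_{K_x}(f)+\frac{8F_{\max}^2}{N^2}. \tag{4}
$$

**Step 2: revealing the data backward.** Let $\mathcal E_h$ be generated by the $\xi_x$ at stages $h,\dots,H$, with $\mathcal E_{H+1}$ trivial. Then $\mathbb E[F\mid\mathcal E_h]$ is the mean of $F$ when the walk uses $\bar K$ before stage $h$ and $K$ from stage $h$ on.

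Consider a history $\mathsf p=(x_1,z_1,\dots,z_{h-1})$ that leads to $x$. Let $\Phi(\mathsf p,z)$ be the mean of $F$ when this history is followed by the move $z$ and then by the kernels $K$. Let $f_x(z)$ be the average of $\Phi(\mathsf p,z)$ over histories generated by $\bar K$, conditioned on reaching $x$. Both functions are $\mathcal E_{h+1}$-measurable, and
$$
\mathbb E[F\mid\mathcal E_h]-\mathbb E[F\mid\mathcal E_{h+1}]=\sum_{x\text{ at stage }h}d(x)\,(K_x-\bar K_x)f_x.
$$
Given $\mathcal E_{h+1}$, the summands are independent and centered. We sum the variances of these martingale differences and apply (4) conditionally:
$$
\operatorname{Var}\mathbb E[F\mid\xi]\le\frac9{4N}\sum_xd(x)\,\mathbb E\operatorname{Var}_{K_x}(f_x)+\frac{8DF_{\max}^2}{N^2}.
$$

**Step 3: revealing the walk forward.** Let $Y_h=\mathbb E[F\mid\xi,x_1,z_1,\dots,z_h]$, which equals $\Phi(\mathsf p,z_h)$. The history $\mathsf p$ is independent of $\mathcal E_h$ and has the law generated by $\bar K$. Since $f\mapsto\operatorname{Var}_{K_x}(f)$ is convex,
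$$
\sum_{x\text{ at stage }h}d(x)\,\mathbb E\operatorname{Var}_{K_x}(f_x)\le\mathbb E\operatorname{Var}_{K_{x_h}}\big(\Phi(\mathsf p,\cdot)\big)=\mathbb E(Y_h-Y_{h-1})^2.
$$
The sum over $h$ is at most $\mathbb EF^2$. ∎

**Variance.** Call $x$ *missed* if $A_x=0$. The weight $W_h$ changes only at missed nodes. In (2), bound the indicator of $\sum_ic_i\le\tau$ by $\exp(2\tau-2\sum_ic_i)$. After $k$ missed nodes, this gives
$$
|W_h|\le e^{2\tau}\Big(2\sum_{j\ge0}e^{-4^j}\Big)^k\le e^{2\tau}(0.8)^k.
$$
Hence $\sum_h|W_h-W_{h-1}|\le9e^{2\tau}$ for every sequence of moves. With $G_h=\sum_{i\ge h}r_i$, summation by parts gives
$$
F=G_1+\sum_h(W_h-W_{h-1})\big(G_h-\widehat Q(x_h)\big).
$$
So we may take $F_{\max}=10He^{2\tau}$.

Moreover, $F=G_1$ unless the walk meets a missed node. That event has probability at most $\sum_xd(x)e^{-\lambda_x}\le D/N$. Thus $\mathbb EF^2\le H^2+F_{\max}^2D/N$, and Lemma 3 gives the variance bound. ∎

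### A.3 Upper bound in Theorem 2

Clipping cannot increase the error, and it bounds the error by $2\delta$. It remains to bound the mean squared error by a constant multiple of
$$
\frac{H^2}{N}+\frac{\delta^2D^2}{N^2L^2}. \tag{5}
$$

By a Chernoff bound, the subsamples exceed the available data with probability at most $He^{-n/6}$. This contributes at most $\delta^2He^{-n/6}\lesssim\delta^2D/n^2$. Since $L^2\le\log^2(2+D)\lesssim D$, this is covered by (5).

With $\tau=L/8$, the squared bias and the first variance term in Theorem 1 are also covered by (5). The remaining term is $H^2D\sqrt{2+\Delta}/N^2$, and there are three cases.

- If $\Delta\ge1$, then $\sqrt{2+\Delta}\lesssim\Delta/L^2$, so the term is $\lesssim\delta^2D^2/(NL)^2$.
- If $\Delta<1$ and $N\ge D$, the term is $\lesssim H^2/N$.
- If $\Delta<1$ and $N<D$, clipping alone gives squared error at most $4\delta^2<4H^2/D<4H^2/N$. ∎

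### A.4 Lower bounds in Theorems 2 and 3

**The MDPs.** Let $H_1=\lceil H/2\rceil$ and $H_2=\lfloor H/2\rfloor\ge H/3$. There are two actions, and $\pi$ always plays action 1. The states are as follows.

- Every stage has two absorbing states, *good* and *bad*. The reward is 1 in the good state after stage $H_1$, and 0 otherwise.
- Stages $1,\dots,H_1$ have a *hub*. The episode starts at the first hub.
- Stages $2,\dots,H_1$ each have $S-3$ *rare* states. Their total number $M$ satisfies $D/16\le M\le D$.

A hub leads to the next hub or to a rare state of the next stage. We choose these probabilities so that the episode enters rare state $i$ with a prescribed overall probability $p_i$, where $\sum_ip_i\le1$. The last hub leads to good or bad with equal probability, and so does action 0 in a rare state. Action 1 in rare state $i$ leads to good with probability $(1+\sigma_i\eta)/2$ and otherwise to bad, where $\sigma_i\in\{\pm1\}$. Thus
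$$
J=\frac{H_2}2+\frac{H_2\eta}2\sum_ip_i\sigma_i. \tag{6}
$$
Let $\widehat Q$ be the $Q$-function for $\eta=0$. It does not depend on $(p_i,\sigma_i)$, and its error is at most $\delta$ whenever $\eta\le\delta/H$.

We write $\mathsf h^2(f,g)=\sum(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance. It is subadditive over products, and total variation is at most $\mathsf h$.

**The first term.** Give one rare state of stage 2 probability $p_i=1$. Let the data take action 1 there with probability $1/C$, and always take action 1 elsewhere. In model (T), let $\mu_1$ be supported on the hub and let $\mu_h$ be uniform on good and bad for $h\ge3$. Then (1) holds in both models.

Take $\eta=\frac14\min\{\delta/H,\sqrt{C/n}\}$. The data laws for $\sigma_i=\pm1$ satisfy $\mathsf h^2\le2n\eta^2/C\le1/8$, while the values differ by $H_2\eta$. Le Cam's two-point argument gives, in both models,
$$
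\mathfrak R(n)\gtrsim\min\big\{\delta,H\sqrt{C/n}\big\}. \tag{7}
$$

If $D$ is below a universal constant $D_0$, then (7) already gives $\mathfrak R(n)\gtrsim\rho(n)$. Indeed, $\delta CD/(nL)\lesssim H\sqrt{C/n}$ when $C\le n$, and $H\sqrt{C/n}\ge\delta$ otherwise. For $D\ge D_0$, with $D_0$ sufficiently large, it remains to prove
$$
\mathfrak R(n)\gtrsim\delta\min\{1,CD/(nL)\}. \tag{8}
$$

**Step 1: a moment-matching prior.** Set
$$
\eta=\delta/H,\qquad\ell=\lceil L\rceil+3\le7L,\qquad a=\frac1{256\ell},\qquad b=16\ell^2a=\frac\ell{16}.
$$
No polynomial $p$ of degree below $\ell$ is within $1/8$ of $a/u$ uniformly on $[a,b]$. Otherwise $|p|\le9/8$ and $p(a)-p(2a)\ge1/4$. But Markov's polynomial inequality, $\|p'\|_\infty\le2\ell^2\|p\|_\infty/(b-a)$, gives $p(a)-p(2a)\le3/20$.

By the Hahn–Banach and Riesz theorems, there is thus a signed measure $\nu$ on $[a,b]$ of total variation norm one that annihilates these polynomials and has $\int(a/u)\,d\nu\ge1/8$. Let $\theta=\int(a/u)\,d|\nu|\in[1/8,1]$. Draw $u$ from $\frac{a}{\theta u}\,d|\nu|$, and let $\sigma=(d\nu/d|\nu|)(u)\in\{\pm1\}$. Then
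$$
\mathbb E\sigma\ge\tfrac18,\qquad\mathbb Eu\le8a,\qquad\mathbb Eu^2\le128\ell^2a^2,\qquad\mathbb E[\sigma u^k]=0\quad(1\le k\le\ell). \tag{9}
$$

Draw $M$ independent copies $(u_i,\sigma_i)$. Hypothesis $+$ uses the signs $\sigma_i$, and hypothesis $-$ uses $-\sigma_i$. By (9) and Chebyshev's inequality, the event
$$
\mathcal G=\Big\{\sum_iu_i\le10Ma,\quad\sum_i\sigma_i\ge\frac M{10},\quad\Big|\sum_i\sigma_iu_i\Big|\le\frac{Ma}{20}\Big\}
$$
fails with probability $O(\ell^2/M)$. This is at most $0.05$ for $D\ge D_0$.

**Step 2: a core experiment.** For each $i$, observe $\mathrm{Poi}(u_i)$ independent signs, with mean $\pm\sigma_i\eta$ according to the hypothesis. We show that the two hypotheses are hard to distinguish.

Let $\varphi_k(u)=e^{-u}u^k/k!$, and let $\mathsf b_k^\pm$ be the law of $k$ independent signs with mean $\pm\eta$. The mixture laws $f_\pm$ for a single index, restricted to count $k$, satisfy
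$$
f_++f_-=\mathbb E[\varphi_k(u)]\,(\mathsf b_k^++\mathsf b_k^-),\qquad f_+-f_-=\mathbb E[\sigma\varphi_k(u)]\,(\mathsf b_k^+-\mathsf b_k^-).
$$
Also,
$$
\sum\frac{(\mathsf b_k^+-\mathsf b_k^-)^2}{\mathsf b_k^++\mathsf b_k^-}\le2\,\mathsf h^2(\mathsf b_k^+,\mathsf b_k^-)\le4k\eta^2.
$$
Since $|\mathbb E[\sigma\varphi_k(u)]|\le\mathbb E\varphi_k(u)$, it follows that
$$
\mathsf h^2(f_+,f_-)\le\sum\frac{(f_+-f_-)^2}{f_++f_-}\le4\eta^2\sum_{k\ge1}k\,\big|\mathbb E[\sigma\varphi_k(u)]\big|.
$$
Expand $e^{-u}$ in its power series. By (9), all terms of total degree at most $\ell$ vanish. Hence
$$
\sum_{k\ge1}k\,\big|\mathbb E[\sigma\varphi_k(u)]\big|\le\sum_{m>\ell}\frac{2^{m-1}\,\mathbb Eu^m}{(m-1)!}\le8a\sum_{m\ge\ell}\frac{(2b)^m}{m!}\le8a\Big(\frac{2eb}{\ell}\Big)^\ell\le8ae^{-\ell}.
$$
Over all $M$ indices, the squared Hellinger distance is at most $32aM\eta^2e^{-\ell}\le\Delta e^{-\ell}/8<0.01$. The total variation distance is therefore at most $0.1$.

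**Step 3: embedding the core experiment.** We have $MCa\asymp CD/L$, and $MCa\ge1$ for $D\ge D_0$. As the minimax risk is nonincreasing in $n$, it suffices to prove $\mathfrak R(n)\gtrsim\delta MCa/n$ for $n\ge MCa$. For such $n$, we have $\sum_iu_i\le5n$ on $\mathcal G$.

*Model (T).* Set $p_i=Ca/(105n)$, so that $\sum_ip_i\le1/105$. All data use action 1. For $h\le H_1$, let $\mu_h$ be proportional to the weights $80n$ at the hub, $10n$ at each of good and bad, and $u_i$ at each rare state of that stage. For $h>H_1$, let $\mu_h$ be uniform on good and bad.

On $\mathcal G$, each normalizing constant is at most $105n$. For $h\le H_1$, a rare state then has $\mu\ge p_i/C$, the hub has $\mu\ge1/2$, and good and bad have $d\le1/105\le\mu$. At later stages, $\mu=1/2$. So (1) holds on $\mathcal G$, where also
$$
\sum_ip_i\sigma_i\ge\frac{MCa}{1050\,n}.
$$

*Model (E).* Set $w=(C-1)a$, $Z=100n+\sum_i(u_i+w)$ and $p_i=(u_i+w)/Z$. The behavior policy plays action 1 with probability $u_i/(u_i+w)\ge1/C$ in rare state $i$, and with probability one elsewhere. An episode meets at most one rare state, so (1) holds.

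The episode types "state $i$, action 1", "state $i$, action 0" and "no rare state" have probabilities proportional to the weights $u_i$, $w$ and $100n$. On $\mathcal G$, we have $Z\le106n$ and
$$
\sum_ip_i\sigma_i\ge\frac{Mw/10-Ma/20}{106n}\ge\frac{MCa}{4240\,n}.
$$

*Simulation.* In either model, draw an independent Poisson number of observations of each type, with mean equal to its weight. The observations with action 1 in rare states are exactly the core experiment. All others have a law that depends neither on $(u_i,\sigma_i)$ nor on the hypothesis, so they can be generated separately.

Now order the observations at random and keep the first $n$, separately for each stage in model (T). Provided there are enough observations, this is a data set with the required law. The simulation fails with probability at most $H\,\mathbb P(\mathrm{Poi}(100n)<n)\le De^{-n}$. This is at most $0.05$ for $D\ge D_0$, because $n\gtrsim D/\log(2+D)$.

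**Step 4: conclusion.** By (6), on $\mathcal G$ the value $J-H_2/2$ has the sign of the hypothesis and magnitude at least some $\gamma\asymp\delta MCa/n$.

Take an estimator $\widehat J$ with worst-case root mean squared error $R$. Apply it to the simulated data and report the sign of $\widehat J-H_2/2$. Under each hypothesis, this test errs with probability at most $0.1+R^2/\gamma^2$. By Step 2, the two error probabilities sum to at least $0.9$. Hence $R^2\ge0.35\gamma^2$, which proves (8). Together, (7) and (8) give $\mathfrak R(n)\gtrsim\rho(n)$ in both models. ∎

### A.5 Upper bound in Theorem 3

**The factor $H$.** If $n\ge H$, split the episodes into $H$ groups and keep only stage $h$ from group $h$. This gives model (T) with $\lfloor n/H\rfloor\ge n/(2H)$ samples per stage. Theorem 2 then gives error $\lesssim H\rho(n)$. If $n<H$, then $\rho(n)\ge\min\{\delta,1\}\ge\delta/H$, so $J_0$ suffices.

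**The factor $L$.** If $n<2C$, then $\rho(n)\gtrsim\delta$ and $J_0$ again suffices. Otherwise, run $m=\lfloor n/(2C)\rfloor$ walkers stage by stage, each drawing its actions from $\pi$.

At each node, give the active walkers distinct logged transitions from that node, in order of walker and episode index. A walker that receives none stops and adds $\widehat Q(x)$ to its accumulated reward. The estimator is the average of the $m$ totals.

For the analysis, complete each stopped walker's trajectory with fresh independent transitions. Condition on all episodes and walkers up to and including their stage-$h$ actions. The assignment at stage $h$ is then determined, and the transitions received by the walkers are independent with the correct laws. By induction, the $m$ completed trajectories are i.i.d. trajectories of $\pi$.

If we used $Q$ in place of $\widehat Q$, the estimator would equal the average completed return with the fresh continuations integrated out. By Jensen's inequality, its root mean squared error would be at most $H/\sqrt m$. Using $\widehat Q$ changes the estimator by at most $\delta/m$ times the number of stopped walkers.

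That number is at most $\sum_x(U_x-V_x)_+$, where $U_x\sim\mathrm{Bin}(m,d(x))$ counts completed trajectories through $x$ and $V_x\sim\mathrm{Bin}(n,\mu(x))$ counts logged ones. Put $\lambda=n\mu(x)$, so that $\mathbb EU_x\le\lambda/2$. The binomial moment generating function gives
$$
\mathbb Ee^{(U_x-3\lambda/4)/4}\le e^{\lambda(e^{1/4}-1)/2-3\lambda/16}\le1,\qquad
\mathbb Ee^{(3\lambda/4-V_x)/4}\le e^{3\lambda/16-\lambda(1-e^{-1/4})}\le1.
$$
We have $(U_x-V_x)_+\le(U_x-3\lambda/4)_++(3\lambda/4-V_x)_+$ and $z_+^2\le9e^{z/4}$. So $(U_x-V_x)_+$ has $L^2$ norm at most 6, whatever the dependence between the two counts.

By Minkowski's inequality, the root mean squared error is at most
$$
\frac H{\sqrt m}+\frac{6\delta D}m\lesssim H\sqrt{\frac Cn}+\frac{\delta CD}n.
$$
We return $J_0$ instead whenever $\delta$ is the smaller bound. Since $L\ge\log2$, the resulting error is $\lesssim L\rho(n)$. ∎
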